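# The size of approximate semidefinite representations for convex hulls of low-degree forms

Claude

*Autonomous unpublished manuscript*

**Abstract** For a full-dimensional polytope $\mathscr F\subset\mathbb R^n$, let $\mathscr C_d$ be the convex hull over $\mathscr F$ of the vector of monomials of degree at most $d$. We study the size of a semidefinite program that describes a set within distance $\varepsilon$ of $\mathscr C_d$, when $\mathscr F$ and $d$ are fixed and $\varepsilon\to0$. If $d\le3$, size $O(\log^n(1/\varepsilon))$ suffices. If $d\ge4$ and $n\ge24$, every such program has size $\Omega(\varepsilon^{-(n-23)/16})$, and size $O(\varepsilon^{-n/4})$ suffices. In this range, therefore, no semidefinite formulation improves on a grid by more than a constant factor in the exponent. In sufficiently large fixed dimension, similar lower bounds hold for the convex hull of quadratic forms over a box with bilinear equations, and for separable quantum states. For $d=2$ and $n\ge13$, the same method shows that linear formulations need size $\Omega(\varepsilon^{-(n-12)/8})$.

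**Keywords** Quadratic form · convex hull · semidefinite programming · extension complexity · sum of squares

**Mathematics Subject Classification** 90C22 · 90C26 · 14P10

## 1 Introduction

Write $\nu_d(x)$ for the vector of monomials of degree at most $d$. For a compact set $\mathscr F$, put
$$\mathscr C_d(\mathscr F)=\operatorname{Conv}\{\nu_d(x)\mid x\in\mathscr F\}.$$
A description of this one set converts the minimization over $\mathscr F$ of every polynomial of degree $d$ into a convex problem. Anstreicher and Burer [3] gave exact semidefinite representations of $\mathscr C_2(\mathscr F)$ for all polytopes of dimension at most three.

Exact representations stop soon afterwards. By the theorem of Bodirsky, Kummer and Thom [5], there is none for $\mathscr C_2$ of a four-dimensional simplex. Scheiderer [22] showed that there is none for $\mathscr C_d(\mathscr F)$ if $d\ge4$ and $\mathscr F\subset\mathbb R^n$, $n\ge3$, is semialgebraic with nonempty interior. Analogous results hold for separable states [11] and for completely positive cones over symmetric cones of rank at least five [21].

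These theorems do not settle whether the hulls are computable by semidefinite programming, since computation requires only finite accuracy. A disc has no exact linear formulation, but it has one of size $O(\log(1/\varepsilon))$ with error $\varepsilon$ [4]. Even the hypograph of the logarithm, which is not semialgebraic, has small semidefinite approximations [13]. We ask whether the same is true of $\mathscr C_d(\mathscr F)$ in fixed dimension.

A *semidefinite representation of size $s$* for a set $\mathscr D$ has the form
$$\mathscr D=\{\pi(X)\mid X\in\mathscr L,\ X\succeq0\},\tag{1}$$
where $\mathscr L$ is an affine space of symmetric $s\times s$ matrices and $\pi$ is an affine map. Every bounded set defined by linear matrix inequalities of total order $s$ has this form, whatever the real coefficients and the number of auxiliary variables. The representation is *linear* if $\mathscr L$ consists of diagonal matrices. We say that $\mathscr D$ is *within $\varepsilon$* of $\mathscr C$ if each point of either set is at distance at most $\varepsilon$ from a point of the other. Let $\operatorname{psd}_\varepsilon(\mathscr C)$ and $\operatorname{lin}_\varepsilon(\mathscr C)$ be the least sizes of a semidefinite and of a linear representation of such a set.

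Our main result is that, for a full-dimensional polytope $\mathscr F\subset\mathbb R^n$,
$$c\,\varepsilon^{-(n-23)/16}\ \le\ \operatorname{psd}_\varepsilon(\mathscr C_d(\mathscr F))\ \le\ C\,\varepsilon^{-n/4}\qquad(d\ge4,\ n\ge24).$$
The lower bound holds for every compact $\mathscr F$ with nonempty interior. A grid gives size $O(\varepsilon^{-n/2})$, so the linear growth of its exponent with $n$ is unavoidable. We obtain similar lower bounds for the quadratic hull $\mathscr C_2$ when bilinear equations are added to a box, or when the simplex is replaced by its matrix analogue.

Degree four is the threshold for polytopes: we show that size $O(\log^n(1/\varepsilon))$ suffices for $d\le3$. Semidefiniteness is essential here, because linear representations of $\mathscr C_2$ need size $\Omega(\varepsilon^{-(n-12)/8})$ when $n\ge13$.

The closest quantitative results concern growing dimension. They include lower bounds for constraint satisfaction problems [19, 18], for polyhedral approximation of the semidefinite cone [12], and for separable states [17, 15]. For separable states on $\mathbb C^n\otimes\mathbb C^n$, Gharibian, Hecht and Rudolph [15] obtain the bound $n^{c_\theta\min\{\varepsilon^{-1/3},\,n^\theta\}}$ for each $0<\theta<2/7$. This stays bounded when $n$ is fixed and $\varepsilon\to0$. To our knowledge, no lower bound on $\operatorname{psd}_\varepsilon$ by a positive power of $1/\varepsilon$ was known for a fixed convex semialgebraic set.

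The proof uses the correspondence between representations and semidefinite factorizations [16]. From Scheiderer [22] we take the idea of testing a representation against translates of a nonnegative form that is not a sum of squares. His argument works near a smooth point of a factorization and gives no control of the scale. In Section 2 we prove an obstruction that is independent of the matrix size, provided that both factors are polynomials of bounded degree. In Section 3 we use additional variables to average an arbitrary factorization until both factors are close to such polynomials. Section 4 derives the lower bounds, and Section 5 gives the constructions.

**Notation.** We write $A\bullet B=\operatorname{tr}(AB)$ for symmetric matrices, $\|A\|$ for the Frobenius norm and $|x|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$ and $\Omega(\cdot)$, may depend on all the fixed data, including the dimension. They never depend on $\varepsilon$ or on the matrix size $s$. Throughout, $\varepsilon>0$ is sufficiently small.

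## 2 Polynomial factorizations

In this section we consider approximations of $p(v-v')$ by $A(v)\bullet B(v')$, where $A$ and $B$ are positive semidefinite matrix polynomials. The forms $p$ that we need are classical.

**Proposition 1** [9, 10] *There is a nonnegative quartic form on $\mathbb R^4$ that is not a sum of squares of polynomials. There is also such a form on $\mathbb R^3\times\mathbb R^3$ that is quadratic in each of the two groups of variables.*

We treat two cases in parallel. In each, $p$ is a nonnegative form of degree $m$ on $\mathbb R^k$.

* **Case S.** Here $m=4$, the form $p$ is not a sum of squares, and all real symmetric matrices are called *admissible*.
* **Case L.** Here $m=2$, $k=1$, $p(z)=z^2$, and only diagonal matrices are *admissible*.

Let $\mathscr Q=[-1,1]^k$. We will use the standard fact that the sums of squares of polynomials of a given bounded degree form a closed cone.

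**Theorem 1** *In either case, for every $r$ there is a constant $\gamma>0$, depending only on $p$ and $r$, with the following property. If $A$ and $B$ are admissible matrix polynomials of degree at most $r$, of any common size, and both are positive semidefinite on $\mathscr Q$, then*
$$\max_{v,v'\in\mathscr Q}\ |A(v)\bullet B(v')-p(v-v')|\ \ge\ \gamma.\tag{2}$$

*Proof* Consider Case L first. By compactness there is $\kappa$ such that
$$(\max_{\mathscr Q}a)(\max_{\mathscr Q}b)\le\kappa\int_{\mathscr Q}ab$$
for all polynomials $a,b$ of degree at most $r$ that are nonnegative on $\mathscr Q$. Let $\eta$ be the left side of (2). Summing over the diagonal entries gives
$$4-\eta\le A(1)\bullet B(-1)\le\kappa\int_{\mathscr Q}A(v)\bullet B(v)\,dv\le2\kappa\eta.$$
Hence $\eta\ge4/(1+2\kappa)$.

In Case S, suppose that the left side of (2) tends to zero along a sequence $(A_j,B_j)$, whose sizes may be unbounded. After adding a sufficiently small multiple of $I$ to each $B_j$, we may assume that $B_j\succ0$ on $\mathscr Q$.

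We suppress the index $j$ for the moment and put $G=\int_{\mathscr Q}B(v)\,dv$. There is $\kappa$, depending only on $k$ and $r$, such that $\max_{\mathscr Q}b\le\kappa\int_{\mathscr Q}b$ for every polynomial $b$ of degree at most $r$ that is nonnegative on $\mathscr Q$. Applying this to $\xi^TB(v)\xi$ for each vector $\xi$ gives $B(v)\preceq\kappa G$ on $\mathscr Q$.

For $t>0$ define the matrix polynomial
$$B^{t}(v)=B(v)\,(B(0)+tG)^{-1}B(v).$$
It has three properties. First, since $(B(0)+tG)^{-1}\preceq(\kappa/t)B(v)^{-1}$,
$$0\preceq B^t(v)\preceq(\kappa/t)\,B(v),\qquad v\in\mathscr Q.\tag{3}$$
Second, $B(0)-B^t(0)$ equals the parallel sum $(B(0)^{-1}+(tG)^{-1})^{-1}$ of [2], so
$$0\preceq B(0)-B^t(0)\preceq tG.\tag{4}$$
Third,
$$A(0)\bullet B^t(v)=\big\|(B(0)+tG)^{-1/2}B(v)A(0)^{1/2}\big\|^2\tag{5}$$
is a sum of squares of polynomials of degree at most $r$.

Fix $t$. The scalar polynomials $A_j(v)\bullet B_j^t(v')$ have degree at most $3r$. By (3) they are uniformly bounded on $\mathscr Q\times\mathscr Q$, so a subsequence converges to a polynomial $K_t(v,v')$. Passing to the limit in (3) and (4), we obtain for $v,v'\in\mathscr Q$
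$$0\le K_t(v,v')\le(\kappa/t)\,p(v-v'),\tag{6}$$
$$0\le p(v)-K_t(v,0)\le t\int_{\mathscr Q}p(v-v')\,dv'.\tag{7}$$
By (5), the polynomial $K_t(0,\cdot)$ is a sum of squares.

Expand $K_t(v'+z,v')=\sum_\alpha c_\alpha(v')z^\alpha$. For $|\alpha|<4$, inequality (6) shows that $c_\alpha$ vanishes on the interior of $\mathscr Q$, and therefore identically. With $q_t(z)=\sum_{|\alpha|=4}c_\alpha(0)z^\alpha$, it follows that
$$K_t(v,v')=q_t(v-v')+\text{terms of total degree at least five}.\tag{8}$$

Set $v=0$ in (8). A sum of squares with no terms of degree below four is a sum of squares of polynomials with no terms of degree below two. Its quartic part is therefore a sum of squares. Thus $q_t$ is a sum of squares.

Now set $v'=0$. Then $q_t$ is the quartic part of $K_t(\cdot,0)$. These polynomials have bounded degree, and by (7) they converge to $p$ as $t\to0$. Hence $q_t\to p$, and $p$ is a sum of squares. This is a contradiction. □

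## 3 Arbitrary factorizations

In this section we remove the assumption that $A$ and $B$ are polynomials. To do so we compose $p$ with a map built from inner products. The construction is a continuous relative of the integer inner product used in communication complexity [8].

Fix an integer $r>\max\{m,k/2\}$ and subsets $I_1,\dots,I_k$ of $\{1,\dots,M\}$, each with $2r$ elements. The subsets need not be distinct. Put
$$\mathscr U=[0,1]^M,\qquad\mathscr W=[0,2r+1]^k.$$
Let $\mathscr H$ be the set of $k\times M$ matrices $H$ with $H_{ij}\in[0,1]$ for $j\in I_i$ and $H_{ij}=0$ otherwise. Both $\mathscr U$ and $\mathscr H$ are unit cubes, and we give them Lebesgue measure. For
$$x=(u,u',w)\in\mathscr X:=\mathscr U\times\mathscr U\times\mathscr W,\qquad y=(H,H',w')\in\mathscr Y:=\mathscr H\times\mathscr H\times\mathscr W,$$
define
$$z(x,y)=(w-Hu)-(w'-H'u').$$
For each fixed $y$ this is affine in $x$. Thus $p(z(\cdot,y))$ is a polynomial of degree at most $m$ that is nonnegative on all of $\mathbb R^{2M+k}$.

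An *$\varepsilon$-factorization of size $s$* is a pair of Borel maps $A$ on $\mathscr X$ and $B$ on $\mathscr Y$, with values in the admissible positive semidefinite $s\times s$ matrices, such that
$$|A(x)\bullet B(y)-p(z(x,y))|\le\varepsilon\qquad\text{for all }x\in\mathscr X,\ y\in\mathscr Y.\tag{9}$$
We begin with a version of the rescaling argument of [7].

**Lemma 1** *If an $\varepsilon$-factorization of size $s$ exists, then there is one of size at most $s$ with $\operatorname{tr}A(x)\le C\sqrt s$ and $\operatorname{tr}B(y)\le C\sqrt s$ for all $x,y$.*

*Proof* Compress all the matrices to the span of the ranges of the $A(x)$, and then to the span of the ranges of the resulting $B(y)$. The inner products are unchanged, and each of the two families now has a positive definite convex combination. Since $A(x)\bullet B(y)\le C$, both families are bounded.

Let $A_0$ maximize the determinant over the closed convex hull of the $A(x)$. Replace $A(x)$ by $A_0^{-1/2}A(x)A_0^{-1/2}$ and $B(y)$ by $A_0^{1/2}B(y)A_0^{1/2}$. The maximizer becomes $I$, and its first-order optimality condition gives $\operatorname{tr}A(x)\le s$. Since $I$ lies in the closed convex hull of the $A(x)$, we also have $\operatorname{tr}B(y)\le C$. Finally, multiply $A$ by $s^{-1/2}$ and $B$ by $s^{1/2}$. In Case L every step preserves diagonal matrices. □

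Take a factorization as in Lemma 1, and extend $A$ and $B$ by zero for $w,w'\notin\mathscr W$. For $\omega=(H,u')\in\mathscr H\times\mathscr U$, define functions on $\mathbb R^k$ by
$$A_\omega(v)=\int_{\mathscr U}A(u,u',v+Hu)\,du,\qquad B_\omega(v')=\int_{\mathscr H}B(H,H',v'+H'u')\,dH'.$$
They are positive semidefinite and satisfy the trace bounds of Lemma 1.

If $v,v'\in[0,1]^k$, the arguments of the two integrands lie in $\mathscr X$ and $\mathscr Y$. At these arguments $z=v-v'$, for every $u$ and $H'$. Moreover, the first integrand does not involve $H'$ and the second does not involve $u$. Integrating (9) therefore gives
$$|A_\omega(v)\bullet B_\omega(v')-p(v-v')|\le\varepsilon,\qquad v,v'\in[0,1]^k.\tag{10}$$

The averages are smooth for a suitable $\omega$. The next lemma is a form of the familiar Sobolev estimate for Radon transforms; see [20]. For a scalar or matrix function $F$, write
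$$|F|_{r,\mathscr R}^2=\sum_{|\alpha|=r}\int_{\mathscr R}\|\partial^\alpha F\|^2,$$
with derivatives taken in the weak sense.

**Lemma 2** *For some $\omega$, the functions $A_\omega$ and $B_\omega$ have square-integrable weak derivatives up to order $r$, and*
$$|A_\omega|_{r,\mathbb R^k}^2+|B_\omega|_{r,\mathbb R^k}^2\le Cs.$$

*Proof* For $\tau\in\mathbb R^k\setminus\{0\}$, consider the operator $T_\tau:L^2(\mathscr U)\to L^2(\mathscr H)$ given by
$$(T_\tau g)(H)=\int_{\mathscr U}\exp(\mathrm i\,\tau^THu)\,g(u)\,du.$$
We claim that its operator norm is at most $C|\tau|^{-r}$.

Choose $i$ with $|\tau_i|$ maximal, and fix all rows of $H$ except the $i$th. Absorb the phase coming from the fixed rows into $g$, and integrate over the $u_j$ with $j\notin I_i$. This produces a function $\tilde g$ on $[0,1]^{I_i}$ whose $L^2$ norm is at most that of $g$. As a function of the $2r$ free entries of the $i$th row, $T_\tau g$ is the Fourier transform of $\tilde g$ evaluated at $-\tau_i(H_{ij})_{j\in I_i}$. By Plancherel's theorem, the integral of $|T_\tau g|^2$ over these entries is at most $(2\pi/|\tau_i|)^{2r}\int|g|^2$. Integrating over the other rows proves the claim.

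Let a hat denote the Fourier transform in the last argument, which ranges over $\mathbb R^k$. Then
$$\widehat{A_\omega}(\tau)=\int_{\mathscr U}\exp(\mathrm i\,\tau^THu)\,\hat A(u,u',\tau)\,du.$$
Apply the claim to each matrix entry, with $u'$ and $\tau$ fixed, and then integrate. We obtain
$$\iint|\tau|^{2r}\|\widehat{A_\omega}(\tau)\|^2\,d\tau\,d\omega\le C\iiint\|\hat A(u,u',\tau)\|^2\,du\,du'\,d\tau\le C\int_{\mathscr X}\|A\|^2\le Cs.$$
The last step uses $\|A\|\le\operatorname{tr}A$.

Similarly,
$$\widehat{B_\omega}(\tau)=\int_{\mathscr H}\exp(\mathrm i\,\tau^TH'u')\,\hat B(H,H',\tau)\,dH'.$$
For fixed $H$, this is the transpose of $T_\tau$ applied to $\hat B(H,\cdot,\tau)$. The transpose has the same norm, so the same estimate holds for $B_\omega$.

Choose $\omega$ for which the sum of the two $\tau$-integrals is at most its mean. The functions $A_\omega$ and $B_\omega$ are bounded and compactly supported, so Plancherel's theorem gives the assertion. □

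To pass from smooth functions to polynomials we use the following form of the Bramble–Hilbert lemma.

**Proposition 2** [6, Section 4.3] *Let $r>k/2$, and let $g$ have square-integrable weak derivatives up to order $r$ on a cube $\mathscr R\subset\mathbb R^k$ of side $h$. Then $g$ has a continuous representative, and there is a polynomial $P$ of degree less than $r$ with*
$$\max_{\mathscr R}|g-P|\le Ch^{r-k/2}|g|_{r,\mathscr R}.$$
*The constant depends only on $k$ and $r$.*

**Theorem 2** *In either case, every $\varepsilon$-factorization has size $s\ge c\,\varepsilon^{-(r-m)/m}$.*

*Proof* Apply Lemmas 1 and 2, and replace $A_\omega$ and $B_\omega$ by their continuous representatives. Positive semidefiniteness, the trace bounds and (10) persist by continuity.

Let $1/h$ be a positive integer, and divide $[0,1]^k$ into $h^{-k}$ cubes of side $h$. One of these cubes, $\mathscr R$, satisfies
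$$|A_\omega|_{r,\mathscr R}^2+|B_\omega|_{r,\mathscr R}^2\le Csh^k.$$
Apply Proposition 2 to the matrix entries and sum the squared errors. This gives admissible matrix polynomials $P_A,P_B$ of degree less than $r$ such that, on $\mathscr R$,
$$\|A_\omega-P_A\|\le\eta,\qquad\|B_\omega-P_B\|\le\eta,\qquad\eta:=C\sqrt s\,h^r.$$

Put $\tilde A=P_A+\eta I$ and $\tilde B=P_B+\eta I$. On $\mathscr R$ we have
$$A_\omega\preceq\tilde A\preceq A_\omega+2\eta I,\qquad B_\omega\preceq\tilde B\preceq B_\omega+2\eta I.$$
In particular both polynomials are positive semidefinite there. For $v,v'\in\mathscr R$,
$$0\le\tilde A(v)\bullet\tilde B(v')-A_\omega(v)\bullet B_\omega(v')\le2\eta\big(\operatorname{tr}A_\omega(v)+\operatorname{tr}B_\omega(v')\big)+4\eta^2s.$$
The right side is at most $C(sh^r+s^2h^{2r})$.

Map $\mathscr Q$ onto $\mathscr R$ by a dilation with ratio $h/2$ and a translation, and divide $\tilde A$ by $(h/2)^m$. Since $p$ is homogeneous of degree $m$, Theorem 1 and (10) give
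$$\gamma\,(h/2)^m\le\varepsilon+C(sh^r+s^2h^{2r}).$$
Choose $h$ of order $\varepsilon^{1/m}$ so that $\varepsilon$ is at most half of the left side. Then $sh^r+(sh^r)^2\ge ch^m$. Since $h\le1$, this implies $sh^r\ge ch^m$, which is the stated bound. □

## 4 Simplex, box and bilinear constraints

In this section we apply Theorem 2 to convex hulls. The first step is the factorization argument of [16], adapted to approximate representations.

**Lemma 3** *Let $\mathscr C$ be a compact convex set. Suppose there are bounded semialgebraic maps $\xi:\mathscr X\to\mathscr C$, $\theta:\mathscr X\to[0,\infty)$ and $y\mapsto f_y$, where each $f_y$ is an affine function nonnegative on $\mathscr C$, such that*
$$\theta(x)\,f_y(\xi(x))=p(z(x,y)).$$
*Then $\operatorname{psd}_\varepsilon(\mathscr C)\ge c\,\varepsilon^{-(r-4)/4}$ in Case S, and $\operatorname{lin}_\varepsilon(\mathscr C)\ge c\,\varepsilon^{-(r-2)/2}$ in Case L.*

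*Proof* Let $\mathscr D$ be within $\varepsilon$ of $\mathscr C$ and have a representation (1), which is linear in Case L. By restricting to the smallest face of the semidefinite cone that contains the feasible matrices, we may assume that $\mathscr L$ contains a positive definite matrix.

For each $x$ choose a feasible $X(x)$ with $|\pi(X(x))-\xi(x)|\le\varepsilon$. Let $\lambda$ bound the gradients of the $f_y$. Then $f_y+\lambda\varepsilon$ is nonnegative on $\mathscr D$. Strong duality gives an admissible $S(y)\succeq0$ and a number $\beta(y)\ge0$ with
$$f_y(\pi(X))+\lambda\varepsilon=S(y)\bullet X+\beta(y)\qquad\text{for all }X\in\mathscr L.$$
All these conditions are semialgebraic. By semialgebraic choice, the maps $X$, $S$ and $\beta$ can be taken semialgebraic, and hence Borel. The matrices
$$A(x)=\theta(x)\begin{pmatrix}X(x)&0\\0&1\end{pmatrix},\qquad B(y)=\begin{pmatrix}S(y)&0\\0&\beta(y)\end{pmatrix}$$
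form a $C\varepsilon$-factorization of size at most $s+1$. Now apply Theorem 2. □

**Theorem 3** *Let $\mathscr F\subset\mathbb R^n$ be compact with nonempty interior, for example a simplex or a box.*

*(a) If $d\ge4$ and $n\ge24$, then $\operatorname{psd}_\varepsilon(\mathscr C_d(\mathscr F))\ge c\,\varepsilon^{-(n-23)/16}$.*

*(b) If $d\ge2$ and $n\ge13$, then $\operatorname{lin}_\varepsilon(\mathscr C_d(\mathscr F))\ge c\,\varepsilon^{-(n-12)/8}$.*

*Proof* For (a) use Case S with the first form of Proposition 1, so that $k=4$. For (b) use Case L. Put $r=\lfloor(n-k)/4\rfloor$ and $M=2r$, and let $I_i=\{1,\dots,M\}$ for every $i$. The assumptions on $n$ give $r>\max\{m,k/2\}$.

The box $\mathscr X$ has dimension $4r+k\le n$. Hence there is an injective affine map $\phi$ with $\phi(\mathscr X)\subset\mathscr F$. Let $\psi$ be an affine left inverse of $\phi$. The polynomial $p(z(\psi(\cdot),y))$ is nonnegative on $\mathbb R^n$ and has degree at most $d$. Its coefficients, which are polynomials in $y$, define an affine function $f_y$ that is nonnegative on $\mathscr C_d(\mathscr F)$.

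Lemma 3 applies with $\xi=\nu_d\circ\phi$ and $\theta=1$. The stated exponents follow from $r\ge(n-7)/4$ in (a) and $r\ge(n-4)/4$ in (b). □

The obstruction to semidefinite formulations already occurs for quadratic objectives when the feasible set is not polyhedral. The first set below arises when product terms over a box are given their own variables. The second is the matrix analogue of the simplex, and is convex.

**Corollary 1** *For $n\ge25$, each of the following sets $\mathscr C$ satisfies $\operatorname{psd}_\varepsilon(\mathscr C)\ge c\,\varepsilon^{-(n-24)/16}$:*

*(a) $\mathscr C_2(\mathscr F)$, where $\mathscr F=\{(a,b,Z)\mid a,b\in[0,1]^n,\ Z=ab^T\}$;*

*(b) $\mathscr C_2(\mathscr F)$, where $\mathscr F$ is the set of real positive semidefinite $n\times n$ matrices of trace one;*

*(c) the set of separable states $\operatorname{Conv}\{aa^*\otimes bb^*\mid a,b\in\mathbb C^n,\ |a|=|b|=1\}$.*

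*Proof* Put $r=\lfloor(n-5)/4\rfloor$. Then $r\ge5$ and $(r-4)/4\ge(n-24)/16$. It suffices to verify the hypothesis of Lemma 3 in Case S.

For (a), take the second form of Proposition 1 and $M=4r$. Let $I_1=I_2=I_3$ be the first $2r$ indices and $I_4=I_5=I_6$ the others. Then $z_1,z_2,z_3$ involve only $4r+3$ coordinates of $x$, while $z_4,z_5,z_6$ involve only the remaining $4r+3$. Rescale these two groups of coordinates to $[0,1]$ and append zeros, obtaining $a,b\in[0,1]^n$.

The polynomial $p(z)$ is nonnegative for all real $a,b$, and has degree at most two in each. Every monomial of this kind is a product of two of the terms $1,a_i,b_j,a_ib_j$. Thus $p(z)$ is a nonnegative quadratic function on $\mathscr F$, and we may take $\theta=1$.

For (b), use the form and index sets of Theorem 3(a), and put $a=(1,x,0,\dots,0)\in\mathbb R^n$. After homogenization, $p(z(x,y))$ becomes a nonnegative quartic form in $a$. Write it as $q_y(aa^T)$, where $q_y$ is a quadratic form whose coefficients are polynomials in $y$. For a sufficiently large constant $\mu$, all the functions
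$$Z\mapsto q_y(Z)+\mu(1-Z\bullet Z),\qquad y\in\mathscr Y,$$
are concave. They are nonnegative at the extreme points of $\mathscr F$, which have rank one, and hence on $\mathscr F$. Let $f_y$ be the corresponding affine functions on $\mathscr C_2(\mathscr F)$. Take $\xi(x)=\nu_2(aa^T/|a|^2)$ and $\theta(x)=|a|^4$.

For (c), use the two groups of coordinates from (a). Prefix each group by a coordinate equal to one and append zeros, obtaining $a,b\in\mathbb R^n$. After homogenization, $p(z)=\beta_y(aa^T,bb^T)$, where $\beta_y$ is a bilinear form that is nonnegative on pairs of real positive semidefinite matrices. For Hermitian $U,V$ put
$$f_y(U\otimes V)=\beta_y(\operatorname{Re}U,\operatorname{Re}V),$$
and extend linearly. The real part of a Hermitian positive semidefinite matrix is positive semidefinite, so $f_y\ge0$ on $\mathscr C$. Take $\theta=|a|^2|b|^2$ and $\xi=(aa^T\otimes bb^T)/\theta$. □

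## 5 Subdivided polytopes and degree three

In this section we construct approximate representations for an arbitrary full-dimensional polytope. As in [3], we take the convex hull of small semidefinite descriptions attached to pieces of $\mathscr F$. A description need not be exact for its own piece. It is enough that it lie in the hull of a larger piece that is still contained in $\mathscr F$.

For $\sigma>0$, let $\mathscr K$ be the cone of linear functionals $L$ on polynomials of degree at most three in $n$ variables that satisfy
$$L(\sigma^2-|x|^2)\ge0,\qquad L\left((\sigma\pm x_i)\binom1x\binom1x^T\right)\succeq0,\quad i=1,\dots,n.\tag{11}$$
Here $L$ is applied entrywise. These constraints have total size $2n(n+1)+1$, and evaluation at any point with $|x|\le\sigma$ satisfies them. The following lemma is a uniform counterpart of the description of local minima of cubics in [1].

**Lemma 4** *There is $\sigma\in(0,1/2]$, depending only on $n$, such that $L(f)\ge0$ for every $L\in\mathscr K$ and every polynomial $f$ of degree at most three that is nonnegative on $[-1,1]^n$.*

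*Proof* Let $\mu\ge0$ be the largest number for which $g=f-\mu(\sigma^2-|x|^2)$ is nonnegative on the ball $|x|\le\sigma$. Then $g$ has a zero $x_0$ in that ball, and $g\ge0$ on all of $[-1,1]^n$. By the first constraint in (11), it suffices to show that $L(g)\ge0$.

The point $x_0$ is an interior minimizer of $g$. In suitable orthonormal coordinates $y$ centered at $x_0$,
$$g=\sum_i\lambda_iy_i^2+T(y),\qquad\lambda_1\ge\dots\ge\lambda_n\ge0,\qquad T(y)=\sum_{i\le j\le l}T_{ijl}\,y_iy_jy_l.$$
Nonnegativity at $y$ and $-y$ gives
$$|T(y)|\le\sum_i\lambda_iy_i^2\qquad\text{for }|y|\le1/2.\tag{12}$$

We claim that $|T_{ijl}|\le C\sqrt{\lambda_i\lambda_j}$, with an absolute constant $C$. Suppose first that $\lambda_n>0$. Consider the box on which $|y_a|\le\frac14\sqrt{\lambda_l/\lambda_a}$ for $a\in\{i,j,l\}$ and all other coordinates vanish. By (12), $|T|\le\lambda_l$ on this box. The coefficients of a cubic in at most three variables are bounded by a constant times its maximum modulus on the standard cube. After rescaling the box we get
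$$|T_{ijl}|\,\frac{\lambda_l}{\sqrt{\lambda_i\lambda_j}}\le C\lambda_l,$$
as claimed. If $\lambda_n=0$, increase every $\lambda_a$ in (12) by $t>0$ and let $t\to0$.

Put $\zeta_i=\sqrt{\lambda_i}\,y_i$. These are affine functions of $x$. The claim allows us to write
$$g=\zeta^T\big(I+N(x-x_0)\big)\zeta,$$
where $N$ is a linear map into the symmetric matrices whose norm is bounded in terms of $n$ alone. Write $I+N(x-x_0)=N_0+\sum_ix_iN_i$. Then $N_0\succeq(1-C\sigma)I$ and $\|N_i\|\le C$ for $i\ge1$, with $C$ depending only on $n$. Moreover,
$$N_0+\sum_ix_iN_i=\sum_{i=1}^n\sum_{\pm}(\sigma\pm x_i)\left(\frac{N_0}{2n\sigma}\pm\frac{N_i}2\right).$$
For sufficiently small $\sigma$, all the matrices in parentheses are positive semidefinite. Hence $g$ is a sum of products of the factors $\sigma\pm x_i$ with squares of affine functions, and (11) gives $L(g)\ge0$. □

Fix such a $\sigma$. By separation, every $L\in\mathscr K$ is a nonnegative combination of evaluations at points of $[-1,1]^n$, with total weight $L(1)$.

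**Theorem 4** *Let $\mathscr F\subset\mathbb R^n$ be a full-dimensional polytope.*

*(a) If $d\le3$, then $\operatorname{psd}_\varepsilon(\mathscr C_d(\mathscr F))=O(\log^n(1/\varepsilon))$.*

*(b) For every fixed $d$, $\operatorname{psd}_\varepsilon(\mathscr C_d(\mathscr F))=O(\varepsilon^{-n/4})$ and $\operatorname{lin}_\varepsilon(\mathscr C_d(\mathscr F))=O(\varepsilon^{-n/2})$.*

*The semidefinite representations use only blocks of order at most $n+1$.*

*Proof* First let $\mathscr F=[0,1]^n$. Put $\rho=\sigma/\sqrt n$, choose $h\in(0,1]$, and let $\ell(a)=\min\{a,1-a,h\}$. The interval $[\varepsilon,1-\varepsilon]$ can be covered by $O(1/h+\log(1/\varepsilon))$ intervals of the form $[a-\rho\ell(a),a+\rho\ell(a)]$. To do this, space the centers geometrically within distance $h$ of an endpoint, and uniformly elsewhere.

Index the $n$-fold products of these intervals by $j$. Let $\phi_j$ be the coordinatewise affine map that takes $[-\rho,\rho]^n$ onto the $j$th product. Then $\phi_j([-1,1]^n)$ is contained in $\mathscr F$ and has sides at most $2h$.

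Let $P_j$ be the Taylor polynomial of degree three of $\nu_d\circ\phi_j$ at the origin. On $[-1,1]^n$ we have $|P_j-\nu_d\circ\phi_j|\le\eta$, where $\eta=0$ if $d\le3$ and $\eta=Ch^4$ in general. Define
$$\mathscr D=\Big\{\sum_jL_j(P_j)\ \Big|\ L_j\in\mathscr K,\ \sum_jL_j(1)=1\Big\}.\tag{13}$$

By Lemma 4, each point of $\mathscr D$ is a convex combination of values of the $P_j$ on $[-1,1]^n$. It is therefore at distance at most $\eta$ from $\mathscr C_d(\mathscr F)$.

Conversely, each $x\in\mathscr F$ is at distance at most $\sqrt n\,\varepsilon$ from some $\phi_j(t)$ with $t\in[-\rho,\rho]^n$. Evaluation at $t$ belongs to $\mathscr K$, so $P_j(t)\in\mathscr D$. This point is at distance at most $\eta+C\varepsilon$ from $\nu_d(x)$. By convexity, $\mathscr D$ is within $\eta+C\varepsilon$ of $\mathscr C_d(\mathscr F)$.

The size of (13) is $O((1/h+\log(1/\varepsilon))^n)$. Taking $h=1$ for $d\le3$, and $h=\varepsilon^{1/4}$ in general, gives the semidefinite bounds.

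For the linear bound, take the convex hull of the values of $\nu_d$ on a grid of spacing $h$. Multilinear interpolation has nonnegative weights and error $O(h^2)$, so $h$ of order $\sqrt\varepsilon$ suffices.

Finally, every full-dimensional polytope is a finite union of parallelepipeds. By triangulation it is enough to check this for a simplex. A point of the simplex lies on at most $n$ facets. Use as affine coordinates the defining functions of $n$ facets, including all those through the point. A suitable small box in these coordinates lies in the simplex and is a relative neighborhood of the point. Compactness gives a finite cover. We apply the constructions above to each parallelepiped and combine all the resulting pieces. □

The fourth power in the Taylor error, familiar from the Fefferman–Phong decomposition of nonnegative functions [14], is also the power that occurs in the proof of Theorem 2.

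Theorems 3 and 4 give a classification by degree for every full-dimensional polytope of fixed dimension $n\ge24$. In degrees two and three, linear representations need size $\varepsilon^{-\Theta(n)}$, whereas semidefinite representations of polylogarithmic size exist. From degree four on, both kinds need size $\varepsilon^{-\Theta(n)}$. The quadratic hull in Corollary 1(a) is a linear image of $\mathscr C_4([0,1]^{2n})$, so for $n\ge25$ its optimal semidefinite size is also $\varepsilon^{-\Theta(n)}$.

We have not determined the exact exponent in degree four, where the coefficients of $n$ in our two bounds are $1/16$ and $1/4$. Our constants come from a compactness argument and are not explicit. We also do not know the smallest dimension in which the quartic hull of a box fails to have semidefinite approximations of polylogarithmic size; Theorem 3 shows that it is at most 24.
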